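\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\dm}{\mathcal E}
\newcommand{\dv}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\bd}[2]{D[#1\,\|\,#2]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{The bias-variance tradeoff of Bregman divergences\\ by averaging tangent planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{adlam} described the central prediction of a Bregman divergence as a mean in dual space. They deduced (a) laws of total variance for labels and predictions, (b) the exact effect of conditioning on bias and variance, and (c) averaging rules that keep the bias and lower the variance. We give a simpler proof of all these results. Represent each prediction by the tangent plane of the generating function at that point. The expected plane is the tangent plane at the central prediction, moved down by the variance. Result (a) is then the tower property of ordinary expectation, (b) is a rewriting of (a), and (c) is a special case of (a). The proof uses no convex conjugate, no three-point identity and no appeal to Jensen's inequality.
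\end{abstract}

\section{Introduction}
A learned model depends on its training set and often on a random seed, so its prediction at a fixed input is a random variable $X$. The label $Y$ at that input may also be random. When the two are independent, the squared error splits into noise, bias and variance~\citep{geman}:
\[
\E\|Y-X\|^2=\E\|Y-\E Y\|^2+\|\E Y-\E X\|^2+\E\|\E X-X\|^2 .
\]
The same split is available for the Bregman divergence of a convex function $F$~\citep{pfau}. The predictions then have a nonlinear center $\dm X$, with its own variance $\dv X$. The key result of \citet{adlam} is that this variance still decomposes under conditioning:
\[
\dv X=\E\,\dv(X\mid Z)+\dv M,\qquad\text{where } M=\dm(X\mid Z).
\]

Our proof stores both $\dm X$ and $\dv X$ in one linear expectation. Let $T_x$ be the tangent plane of $F$ at $x$. By the definition of $\dm X$, the planes $\E T_X$ and $T_{\dm X}$ are parallel. By the definition of $\dv X$, the first lies $\dv X$ below the second. Computing $\E T_X$ first directly and then by conditioning on $Z$ gives
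\[
T_{\dm X}-\dv X\;=\;\E T_X\;=\;\E\big[T_M-\dv(X\mid Z)\big]\;=\;T_{\dm M}-\dv M-\E\,\dv(X\mid Z).
\]
The slopes at the two ends give $\dm X=\dm M$, and the heights then give the law. The rest of this note supplies the definitions and reads off the other results.

\subsection{Related work}
The statements proved in Sections~\ref{sec:bv}--\ref{sec:avg} are known. The decomposition is derived by \citet{pfau}, who also traces its earlier forms. The formula for the central prediction of a finite sample is in \citet[Thm.~2.2]{nielsen}, and a clustering form of the label law is in \citet{banerjee}. The exact variance lost in an ensemble is the diversity term of \citet{wood}.

\citet{adlam} (see also~\citep{gupta}) prove each law of total variance by expanding the three-point identity and cancelling a cross term. \citet{alamri} use the same method. For its remaining results, \citep{adlam} cites Pfau's decomposition and uses the convexity of the divergence of the conjugate $F^*$.

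The shortest earlier route that we know goes through Jensen gaps. It is developed, in a setting that includes function spaces, by \citet[Lem.~3.1, Prop.~3.8]{gruber}; see also~\citep{heskes}. The label variance is $\E F(Y)-F(\E Y)$, and its law follows by adding and subtracting $\E F(\E[Y\mid Z])$. Reaching the predictions takes four more steps. One constructs $F^*$, identifies the inverse of $\nabla F$ as its (sub)gradient, proves that conjugation exchanges the arguments of the divergence, and rewrites $\dv X$ as a Jensen gap of $F^*$. Here these steps are replaced by the fact that two parallel planes with a common point are equal. For the label law taken alone, our proof is the Jensen-gap proof in vector form, and we claim no saving there.

The picture that we use is also classical: forecasts are tangent planes in \citet{savage}, and points are lifted to the graph of $F$ in \citet{boissonnat}. Lemma~\ref{lem:lift} is equivalent to Pfau's two one-sided identities. Their conditional forms are displayed in \citep[Sec.~4]{adlam}, but are not used there to obtain the laws of total variance; for labels, see also \citep[Lem.~6.1, Cor.~6.2]{wuthrich}. Treating a sample average as a conditional mean is the usual Rao--Blackwell device. What we contribute is the short derivation obtained by taking expectations of the planes themselves.

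\subsection{Contributions}
No single statement in \citep{adlam} is labelled as the main theorem. We take it to consist of everything announced in that paper's abstract, for both labels and predictions, and prove it from the definitions.
\begin{itemize}
\item The dual mean is the central prediction (Proposition~\ref{prop:bv}), and both variances obey the law of total variance (Theorem~\ref{thm:tv}).
\item Conditioning transfers an explicit amount from the variance to the bias (Proposition~\ref{prop:cond}).
\item Primal averaging of labels and dual averaging of predictions keep the bias and do not increase the variance (Proposition~\ref{prop:avg}). The members of the ensemble need not be independent.
\end{itemize}
We do not treat the side results of \citep{adlam} on averaging in the mismatched space.

\section{Background on Bregman divergences}
Let $\cX\subseteq\R^d$ be a convex Borel set, and let $F$ be strictly convex and differentiable on $\cX$. Write $x^*=\nabla F(x)$. Gradients and interiors are taken within the affine hull of $\cX$, so that domains such as the simplex are included.

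\begin{definition}
The \emph{tangent plane} at $x$ is the affine function $T_x(y)=F(x)+\scal{x^*}{y-x}$. The \emph{lift} of $y$ is the point $P_y=(y,F(y))$. The \emph{Bregman divergence} is the height of $P_y$ above $T_x$:
\[
\bd yx=F(y)-T_x(y).
\]
\end{definition}
For a number $c$, we write $T+c$ and $P+c$ for the plane $T$ and the point $P$ raised by $c$. Thus $(y,t)+c=(y,t+c)$. Strict convexity is needed for two elementary facts: $\bd yx\ge0$ with equality only at $y=x$, and $x\mapsto x^*$ is injective.

\begin{example}\label{ex:kl}
On the open probability simplex, $F(x)=\sum_i x_i\log x_i$ has $T_x(y)=\sum_i y_i\log x_i$, and $D$ is the KL divergence.
\end{example}

\section{Bias-variance decomposition}\label{sec:bv}
Let the prediction $X$ and the label $Y$ take values in $\cX$, with $X^*$ and $Y$ integrable.

\begin{definition}
The \emph{dual mean} $\dm X$ is the point of $\cX$ with $(\dm X)^*=\E X^*$. The \emph{dual} and \emph{primal variances} are
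\[
\dv X=\E\,\bd{\dm X}{X},\qquad \V Y=\E\,\bd{Y}{\E Y}.
\]
For any random variable $Z$, the same definitions applied to the conditional laws give $\dm(X\mid Z)$, $\dv(X\mid Z)$ and $\V(Y\mid Z)$.
\end{definition}

The variances may be infinite. Each statement below presupposes that the dual means it mentions exist, almost surely when they are random. The proofs in \citep{adlam} rely on the same fact, through Prop.~2.7(ii) of that paper.

\begin{remark}\label{rem:exist}
A convex subset of $\R^d$ contains the mean of every integrable variable with values in it. Existence is therefore automatic when $\nabla F(\cX)$ is convex, as it is in dimension one, for quadratic $F$, and in Example~\ref{ex:kl}. The presupposition costs no generality in the following sense: if minimizers are substituted for missing dual means, the law of total variance becomes false (Appendix~\ref{app:exist}).
\end{remark}

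\subsection{General statement}
The expected plane lies below the graph of $F$, and the expected lift lies above it. The vertical distance needed to bring each one back to the graph is the corresponding variance.

\begin{lemma}\label{lem:lift}
$\E T_X=T_{\dm X}-\dv X$ \ and \ $\E P_Y=P_{\E Y}+\V Y$.
\end{lemma}

Measuring heights identifies the two central terms and gives the decomposition.

\begin{proposition}\label{prop:bv}
For all $x,y\in\cX$,
\begin{equation}\label{eq:sided}
\E\,\bd yX=\bd y{\dm X}+\dv X,\qquad \E\,\bd Yx=\bd{\E Y}x+\V Y .
\end{equation}
When finite, these two expectations are minimized exactly at $y=\dm X$ and $x=\E Y$, respectively. If $X$ and $Y$ are independent, then
\[
\E\,\bd YX=\V Y+\bd{\E Y}{\dm X}+\dv X .
\]
\end{proposition}
The middle term $\bd{\E Y}{\dm X}$ is the \emph{bias}.

\subsection{Laws of total variance}
The return to the graph can be made in two stages, first for each value of $Z$ and then after averaging over $Z$. The two vertical displacements add up.

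\begin{theorem}\label{thm:tv}
Let $M=\dm(X\mid Z)$ and $N=\E[Y\mid Z]$. Then $\dm M=\dm X$, $\E N=\E Y$, and
\[
\dv X=\E\,\dv(X\mid Z)+\dv M,\qquad \V Y=\E\,\V(Y\mid Z)+\V N .
\]
\end{theorem}

\section{Conditional bias and variance}
Suppose that bias and variance are measured with one source of randomness $Z$, such as the training set, held fixed. On average, the part of the variance explained by $Z$ is then counted as bias.

\begin{proposition}\label{prop:cond}
Let $M$ and $N$ be as in Theorem~\ref{thm:tv}. In prediction space, for any fixed label $y$,
\begin{align*}
\E\,\bd yM&=\bd y{\dm X}+\E\,\bd{\dm X}M,\\
\dv X&=\E\,\dv(X\mid Z)+\E\,\bd{\dm X}M .
\end{align*}
In label space, for any fixed prediction $x$,
\begin{align*}
\E\,\bd Nx&=\bd{\E Y}x+\E\,\bd N{\E Y},\\
\V Y&=\E\,\V(Y\mid Z)+\E\,\bd N{\E Y}.
\end{align*}
\end{proposition}

\section{Averaging labels and predictions}\label{sec:avg}
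Let each of $Y_1,\dots,Y_n$ have the law of $Y$, and each of $X_1,\dots,X_n$ the law of $X$. Any dependence among them is allowed.

\begin{definition}
The \emph{primal average} is $\hat Y=\frac1n\sum_iY_i$. The \emph{dual average} $\bar X$ is given by $\bar X^*=\frac1n\sum_iX_i^*$.
\end{definition}

Given the ensemble, these are the mean and the dual mean of a member picked at random. Theorem~\ref{thm:tv} therefore applies to them directly.

\begin{proposition}\label{prop:avg}
We have $\E\hat Y=\E Y$ and $\dm\bar X=\dm X$, so neither operation changes the bias. Moreover,
\[
\V Y=\V\hat Y+\frac1n\sum_i\E\,\bd{Y_i}{\hat Y},\qquad
\dv X=\dv\bar X+\frac1n\sum_i\E\,\bd{\bar X}{X_i}.
\]
In particular, $\V\hat Y\le\V Y$ and $\dv\bar X\le\dv X$.
\end{proposition}

\section{Conclusion}
The dual mean records only the slope of the expected tangent plane. Keeping the height of that plane records the variance as well. The laws of total expectation and total variance are then two components of one application of the tower property, and the results on conditioning and ensembling follow by substitution.

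\begin{thebibliography}{13}

\bibitem[Adlam et~al.(2022)]{adlam}
B.~Adlam, N.~Gupta, Z.~Mariet, and J.~Smith.
Understanding the bias-variance tradeoff of Bregman divergences.
arXiv:2202.04167, 2022.

\bibitem[Alamri et~al.(2026)]{alamri}
R.~Alamri, M.~Caprio, and G.~Brown.
Subjective risk decomposition: a new view for uncertainty quantification.
arXiv:2607.15196, 2026.

\bibitem[Banerjee et~al.(2005)]{banerjee}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh.
Clustering with Bregman divergences.
\emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem[Boissonnat et~al.(2010)]{boissonnat}
J.-D. Boissonnat, F.~Nielsen, and R.~Nock.
Bregman Voronoi diagrams.
\emph{Discrete \& Computational Geometry}, 44, 2010.

\bibitem[Geman et~al.(1992)]{geman}
S.~Geman, E.~Bienenstock, and R.~Doursat.
Neural networks and the bias/variance dilemma.
\emph{Neural Computation}, 4, 1992.

\bibitem[Gruber and Buettner(2023)]{gruber}
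S.~G. Gruber and F.~Buettner.
Uncertainty estimates of predictions via a general bias-variance decomposition.
In \emph{AISTATS}, 2023. arXiv:2210.12256.

\bibitem[Gupta et~al.(2022)]{gupta}
N.~Gupta, J.~Smith, B.~Adlam, and Z.~Mariet.
Ensembles of classifiers: a bias-variance perspective.
\emph{Transactions on Machine Learning Research}, 2022.

\bibitem[Heskes(2025)]{heskes}
T.~Heskes.
Bias-variance decompositions: the exclusive privilege of Bregman divergences.
\emph{Journal of Machine Learning Research}, 26(279), 2025.

\bibitem[Nielsen and Nock(2007)]{nielsen}
F.~Nielsen and R.~Nock.
On the centroids of symmetrized Bregman divergences.
arXiv:0711.3242, 2007.

\bibitem[Pfau(2013)]{pfau}
D.~Pfau.
A generalized bias-variance decomposition for Bregman divergences.
Note, 2013. Expanded version: arXiv:2511.08789, 2025.

\bibitem[Savage(1971)]{savage}
L.~J. Savage.
Elicitation of personal probabilities and expectations.
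\emph{Journal of the American Statistical Association}, 66, 1971.

\bibitem[Wood et~al.(2023)]{wood}
D.~Wood, T.~Mu, A.~M. Webb, H.~W.~J. Reeve, M.~Luj\'an, and G.~Brown.
A unified theory of diversity in ensemble learning.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[W\"uthrich(2026)]{wuthrich}
M.~V. W\"uthrich.
A practical guide on graphical model validation.
arXiv:2609.26445, 2026.

\end{thebibliography}

\appendix
\section{Proofs}
Expectations of planes are taken pointwise. The variable $T_X(y)$ is at most $F(y)$, and $F(Y)$ is at least the integrable variable $T_{\E Y}(Y)$. The expectations below therefore exist and obey the tower property even when a variance is infinite. Only finite terms are ever cancelled.

\subsection{Bias-variance decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The two sides of $\E T_X=T_{\dm X}-\dv X$ agree at the point $\dm X$, by the definition of $\dv X$. Moving from $\dm X$ to $y$ adds $\scal{\E X^*}{y-\dm X}$ to each side, so they agree everywhere.

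Since $T_{\E Y}$ is affine, $\E\,T_{\E Y}(Y)=F(\E Y)$. The definition of $\V Y$ thus reads $\E F(Y)=F(\E Y)+\V Y$, which is the second identity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
Subtract the first identity of Lemma~\ref{lem:lift} from $F$, and apply the affine map $(y,t)\mapsto t-T_x(y)$ to the second. This gives \eqref{eq:sided}. The minimizers follow because $D$ is positive off the diagonal and zero on it. For independent $X$ and $Y$, use \eqref{eq:sided} to integrate first over $Y$ and then over $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The tower property gives $\E N=\E Y$ and $\E M^*=\E X^*$, so $\dm M=\dm X$. Now use Lemma~\ref{lem:lift} for the full law, for the conditional law given $Z$, and for the law of $M$ or $N$:
\begin{align*}
T_{\dm X}-\dv X&=\E T_X=\E\big[T_M-\dv(X\mid Z)\big]=T_{\dm X}-\dv M-\E\,\dv(X\mid Z),\\
P_{\E Y}+\V Y&=\E P_Y=\E\big[P_N+\V(Y\mid Z)\big]=P_{\E Y}+\V N+\E\,\V(Y\mid Z).
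\end{align*}
Cancel $T_{\dm X}$ and $P_{\E Y}$.
\end{proof}

\subsection{Conditional bias and variance}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
As $\dm M=\dm X$ and $\E N=\E Y$, the correction terms are $\dv M$ and $\V N$. The two bias identities are then \eqref{eq:sided} for $M$ and $N$, and the two variance identities are Theorem~\ref{thm:tv}.
\end{proof}

\subsection{Averaging labels and predictions}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Let $Z=(X_i,Y_i)_{i\le n}$, and let $I$ be uniform on $\{1,\dots,n\}$ and independent of $Z$. Then $X_I$ has the law of $X$ and $Y_I$ has the law of $Y$, while $\dm(X_I\mid Z)=\bar X$ and $\E[Y_I\mid Z]=\hat Y$. The claim is Theorem~\ref{thm:tv} for $X_I$, $Y_I$ and $Z$.
\end{proof}

\section{Remarks on the domain}
Nothing in this appendix is used in the proofs above.

\subsection{One-hot labels}
In Example~\ref{ex:kl}, labels may lie on the boundary of the simplex, with the convention $0\log0=0$. A coordinate of $Y$ with mean zero vanishes almost surely, so $\E\,T_{\E Y}(Y)=F(\E Y)$ still holds. The proofs then apply unchanged.

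\subsection{Existence of dual means}\label{app:exist}
On a general closed convex domain, the minimizer of $\E\,\bd{\cdot}{X}$ need not have gradient $\E X^*$. Take $F(s,t)=s^4+t^2$ on the triangle $0\le s\le t\le1$, and let $X$ be uniform on $\{(0,0),(1,1)\}$. A minimizer exists by compactness. However, the only point of the plane with gradient $\E X^*=(2,1)$ is $(2^{-1/3},1/2)$, which is outside the triangle. Every example of this kind breaks the law of total variance.

\begin{proposition}
In this proposition only, let $\dm X$ denote the minimizer of $\E\,\bd{\cdot}{X}$ on $\cX$, and $\dv X$ the minimum. Suppose that some finitely valued $X_0$ has a minimizer $m$ with $m^*\ne\E X_0^*$. Then there are a finitely valued $X$ and a binary $Z$ such that $M=\dm(X\mid Z)$ satisfies
\[
\dv X>\E\,\dv(X\mid Z)+\dv M .
\]
\end{proposition}

\begin{proof}
Put $r(y)=\scal{m^*-\E X_0^*}{y-m}$. This is the derivative of $\E\,\bd{\cdot}{X_0}$ at its minimizer in the direction $y-m$, so $r\ge0$ on $\cX$. Being affine and nonconstant, $r$ is positive on the interior. Comparing slopes, and values at $m$, gives $\E T_{X_0}=T_m-\dv X_0-r$.

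Fix an interior point $a$. With probability $\varepsilon$, set $Z=1$ and draw $X$ from the law of $X_0$. Otherwise set $Z=0$ and $X=a$. Then $M$ equals $m$ or $a$, respectively, $\E\,\dv(X\mid Z)=\varepsilon\,\dv X_0$, and
\begin{equation}\label{eq:defect}
\E\,\bd yX=\E\,\bd yM+\E\,\dv(X\mid Z)+\varepsilon\, r(y).
\end{equation}
Let $B$ be a closed ball about $a$ inside the interior of $\cX$. As $\varepsilon\to0$, the convex functions $\E\,\bd{\cdot}X$ and $\E\,\bd{\cdot}M$ converge uniformly on $B$ to $\bd{\cdot}a$, which vanishes at $a$ and has a positive minimum on $\partial B$. For small $\varepsilon>0$, both therefore attain their global minima in $B$. Evaluate \eqref{eq:defect} at $y=\dm X\in B$, where $r(y)>0$ and $\E\,\bd yM\ge\dv M$.
\end{proof}

\end{document}
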